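# Non-linear Regression for Distribution-valued Covariates with a Fixed Number of Repeated Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scalar-on-distribution regression, the covariate of each of $n$ subjects is a distribution $Z_i$ seen only through $m$ repeated measures. Available guarantees for non-linear models need $m\to\infty$. We show that for the standard discrete random distributions a fixed $m$ is enough, and we find how small it can be. Let the mean outcome be an increasing function of $\int f_0\,dZ_i$, with $Z_i$ drawn from a Dirichlet, Pitman–Yor or other Gibbs-type process. The link, the base measure and the process parameters may all be unknown and differ between subjects. Then *five* measures per subject suffice to estimate a $\beta$-smooth $f_0$ on $[0,1]^d$, up to location and scale, with squared error of order $n^{-2\beta/(2\beta+d)}$. This rate is optimal even when the $Z_i$ are observed and the link is known. With *four* measures, $f_0$ is not identified. The proof rests on an exact identity by which ties among the measures linearize every link. When subjects share one Dirichlet process and one link, we give a Gaussian process method for models with any number of indices. For every sufficiently smooth link, its posterior attains the same rate with fixed $m$. For a monotone single index, *two* measures suffice. They also recover the whole regression functional at nearly this rate if the link is infinitely differentiable.

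## 1 Introduction

Scalar-on-distribution regression relates an outcome $y_i$ to a subject-specific distribution $Z_i$, such as a distribution of exposures. The analyst sees only draws $x_{i1},\dots,x_{im}$ from $Z_i$. A basic question is how large $m$ must be for the regression to be learned as well as if the $Z_i$ were known.

Tang, Pramanik, Zhao, Caffo and Datta [21] study the linear model $\mathbb E[y_i\mid Z_i]=\int f_0\,dZ_i$. They substitute empirical distributions for the $Z_i$ and give $f_0$ a Gaussian process (GP) prior. Their posterior attains the minimax rate when $m$ is of order $n^{2+d/\beta+4\beta/(2\beta+d)}$, under a separability condition that they verify for the Dirichlet process (DP). Motivated by deep sets [26], they also propose the model

$$\mathbb E[y_i\mid Z_i]=\phi\Big(\int f_0\,dZ_i\Big)$$

with an unknown link $\phi$, and leave its theory open.

The unknown link changes the problem. In the linear model, one measure can serve as an instrument for another, which removes the sampling bias. But the conditional mean of any function of $m$ measures is a polynomial of degree at most $m$ in $Z_i$. For a general link, the least squares criterion therefore has no unbiased estimate. This suggests that $m$ must diverge, as it does in the non-linear theory of [2, 17, 20].

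We show that it need not, for the DP and for a much larger class of processes.

1. **Ties linearize the link (Theorem 1).** Suppose five measures consist of two tied pairs and a singleton. Given the three values, the mean outcome is exactly affine in $f_0$ at the singleton, whatever the link. This holds when the chance of repeating an observed value is affine in its count, and essentially only then.
2. **The threshold is five (Theorems 2 and 3).** With subject-specific links and processes, the minimax risk is of order $n^{-2\beta/(2\beta+d)}$ for $m\ge5$ and of order one for $m\le4$. We also find the exact order of the loss caused by perturbing the process.
3. **Multi-index models need only a fixed $m$ (Theorems 4 and 5).** Under a common DP, a small change to the non-linear method of [21] gives optimal posterior risk for sufficiently smooth links. For a monotone single index the threshold is two.

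## 2 Method

### 2.1 Generative model

Let $\mathcal X=[0,1]^d$ and write $Zf=\int f\,dZ$. Subjects are i.i.d., with

$$y_i=\phi_{\theta_i}(Z_if_0)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid\theta_i,Z_i]=0,\qquad x_{i1},\dots,x_{im}\mid(\theta_i,Z_i,y_i)\overset{\text{iid}}\sim Z_i. \tag{1}$$

The unobserved effect $\theta_i$ may be infinite-dimensional, and may influence both the link and the law of $Z_i$. Outcomes may be continuous or binary. Since the link is unknown, $f_0$ is determined at best up to location and scale. We drop the index $i$ for a generic subject.

### 2.2 Processes of Pólya type

Let $x_1,x_2,\dots$ be conditionally i.i.d. draws from a random distribution $Z$. In a sample of size $k$, let $N_j$ be the number of times the value $x_j$ occurs.

**Definition.** $Z$ is of *Pólya type* if, for every $k$, almost surely

$$\mathbb P(x_{k+1}=x_j\mid x_1,\dots,x_k)=A_k+B_kN_j\qquad\text{for all }j\le k. \tag{2}$$

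Here $A_k$ and $B_k$ may be arbitrary functions of the sample, but do not depend on $j$.

This is a weak form of Johnson's sufficientness postulate [1, 25]. It holds for all Gibbs-type processes [11] with a non-atomic base measure. These include the Dirichlet, Pitman–Yor and normalized generalized gamma processes. It is also preserved under mixing (Section S1).

### 2.3 A link-free estimator from five measures

Let $I_i$ indicate that the first five measures of subject $i$ form two pairs and a singleton. In that case let $\zeta_i=(\zeta_{i1},\zeta_{i2},\zeta_{i3})$ list the singleton and then the paired values, in order of appearance. For $\xi\in\mathcal X^3$, let $D(g,h)(\xi)$ be the determinant with rows $(1,g(\xi_j),h(\xi_j))$, $j=1,2,3$.

Split the subjects into two halves. For $t=1,2$, let $\widehat\Gamma_t(f,g,h)$ be the average over half $t$ of

$$I_i\,y_i\,\{f(\zeta_{i2})-f(\zeta_{i3})\}\,D(g,h)(\zeta_i).$$

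Let $V_0\subseteq V$ be spaces of mean-zero piecewise polynomials of degree at most $\lceil\beta\rceil$ on dyadic grids. Their dimensions are $K_0\asymp\log n$ and $K\asymp n^{d/(2\beta+d)}$. Take an $L_2$-orthonormal basis $e_1,\dots,e_K$ of $V$ whose first $K_0$ elements span $V_0$.

* **Pilot.** Let $\hat g$ minimize $\sum_{k,l\le K_0}\widehat\Gamma_1(g,e_k,e_l)^2$ over unit vectors $g\in V_0$.
* **Estimate.** Let $\hat f\in V$ be a unit vector with $\widehat\Gamma_2(\hat f,h,\hat g)=0$ for all $h\in V$.

The first step computes a singular vector. The second solves a homogeneous linear system, which is singular because $D(\hat g,\hat g)=0$. No link or covariate distribution is estimated.

### 2.4 Gaussian process regression under a common Dirichlet process

Write $\mathrm{DP}(A)$ for the Dirichlet process with finite base measure $A$ of mass $|A|$. Now suppose that $Z_i\sim\mathrm{DP}(\alpha\mu)$ for a probability measure $\mu$, and that the link $\phi_0$ is common to all subjects. We allow $p$ indices, so $f_0:\mathcal X\to\mathbb R^p$. Our analysis model is

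$$y_i\sim N\big(r_{f,\psi}(x_{i1},\dots,x_{im}),\sigma^2\big),\qquad r_{f,\psi}(x_1,\dots,x_m)=\mathbb E_W\,\psi\Big(\sum_{j=1}^mW_jf(x_j)\Big), \tag{3}$$

where $W$ is uniform on the probability simplex. The non-linear model of [21] has $W_j=1/m$. Model (3) averages over Bayesian bootstrap weights [18] instead.

To see why, define

$$\mathcal K_f\phi(u)=\mathbb E\,\phi\big(Bu+(1-B)Zf\big),\qquad B\sim\mathrm{Beta}(m,\alpha)\text{ independent of }Z. \tag{4}$$

By conjugacy of the DP [10], the true mean $r_0=\mathbb E[y\mid x_1,\dots,x_m]$ equals $r_{f_0,\psi_0}$ with $\psi_0=\mathcal K_{f_0}\phi_0$. So (3) has the correct mean for every $m$, although it involves neither $\alpha$ nor $\mu$.

The coordinates of $f$ receive independent Matérn priors of order $\beta$. Independently, $\psi$ receives a Matérn prior of order $s$ on $[-M,M]^p$. We condition the prior on

$$\max_l\|f_l\|_\infty\le M,\qquad\|\psi\|_\infty\le M,\qquad\det\operatorname{Cov}(f)\ge1/M, \tag{5}$$

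with the covariance taken under Lebesgue measure. Let $\Pi_n$ denote the posterior.

## 3 Theory

### 3.1 Notations and assumptions

The norm $\|\cdot\|$ is that of $L_2(\mathcal X)$, and $C^\beta$ is the Hölder space. As in [21], a function is $\beta$-regular if it lies in $C^\beta$ and in the Sobolev space $H^\beta$. Positive constants $c,C$ may change between lines and never depend on $n$. Our loss is

$$\ell(f,f_0)=\sum_{l=1}^p\ \min_{a\in\mathbb R,\,b\in\mathbb R^p}\|f_{0l}-a-b^\top f\|^2 .$$

For $p=1$ and standardized $f_0$, it is one minus the squared correlation of $f$ and $f_0$.

Let $\xi=(\xi_1,\xi_2,\xi_3)$ be three draws from $Z$, and let $P_3$ be their law restricted to triples of distinct points. Put

$$w_j=Z(\{\xi_j\}),\qquad\omega(\xi)=\mathbb E[w_3(w_1-w_2)^2\mid\xi].$$

Fix $\beta>0$ and a constant $L$ that is sufficiently large in terms of $\beta$ and $d$. For $\eta\in[0,1]$, let $\mathcal P(\eta)$ consist of the models (1) with $p=1$ that satisfy the following.

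* **(A1)** $\|f_0\|_{C^\beta}\le L$, $\int f_0=0$ and $\|f_0\|=1$.
* **(A2)** For every $\theta$, on the range of $f_0$, $|\phi_\theta|\le L$ and $\phi_\theta(t)-t/L$ is non-decreasing. Also $\mathbb E[e^{\lambda\varepsilon}\mid\theta,Z]\le e^{L^2\lambda^2/2}$ for all real $\lambda$.
* **(A3)** The law of $(\theta,Z)$ has a density with values in $[1-\eta,1+\eta]$ relative to a reference law. Under the reference law, $Z$ is of Pólya type given $\theta$, and $P_3(d\xi)\le L\,d\xi$ and $\omega(\xi)P_3(d\xi)\ge L^{-1}d\xi$.

The main case is $\eta=0$. The links need not be continuous. The two inequalities in (A3) play the role of the usual bounds on a design density. Section S1 verifies them for Gibbs-type processes.

Assumption (A3) requires ties among the measures. So does the strong separability condition of [21], as Section S1 also shows.

### 3.2 Exact linearization

**Theorem 1.** *Let $f$ be bounded and measurable, and let $\phi$ be bounded and measurable on an interval containing the range of $f$. Put*

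$$v_j(\xi)=\mathbb E\Big[\phi(Zf)\prod_{l\ne j}w_l\ \Big|\ \xi\Big].$$

*(a) If $Z$ is of Pólya type, there are functions $a,b$ such that, $P_3$-almost everywhere,*

$$v_j(\xi)=a(\xi)-b(\xi)f(\xi_j),\qquad j=1,2,3. \tag{6}$$

*(b) If moreover $\phi(t)-ct$ is non-decreasing, one can take $b\ge c\,\omega/2$.*

*(c) Conversely, suppose (6) holds for every bounded $f$ and every polynomial $\phi$. Then (2) holds for almost every sample whose counts are not all equal.*

The product $\prod_{l\neq j}w_l$ is the probability that two more draws repeat, in a given order, the values other than $\xi_j$. The proof shows that its conditional mean does not depend on $j$. Thus $v_j$ is proportional to the mean outcome among subjects with values $\xi$ and singleton $\xi_j$. The link and the process enter only through $a$ and $b$. Eliminating these two numbers from three equations leaves one linear equation for $f$.

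### 3.3 Subject-specific links and processes

Let $R(n,m,\eta)=\inf_{\tilde f}\sup_{\mathcal P(\eta)}\mathbb E\,\ell(\tilde f,f_0)$, where the infimum is over all estimators.

**Theorem 2.** *For $m\ge5$ and $\eta\in[0,1]$,*

$$c\,n^{-\frac{2\beta}{2\beta+d}}+c_m\eta^2\ \le\ R(n,m,\eta)\ \le\ C\big(n^{-\frac{2\beta}{2\beta+d}}+\eta^2\big).$$

*The constants depend only on $(\beta,d,L)$, except that $c_m>0$ also depends on $m$. The estimator of Section 2.3 attains the upper bound. The first term of the lower bound remains when the $Z_i$ are observed, the link is known and the errors are Gaussian.*

**Theorem 3.** *There are two models in $\mathcal P(0)$ with the same law of $(\theta,Z)$ and the same law of $(y,x_1,\dots,x_4)$, whose functions $f_0$ are not affinely related. Hence $R(n,m,\eta)\ge c$ for all $n$, all $\eta$ and all $m\le4$.*

So the fifth measure takes the problem from non-identifiability to the optimal rate. The example in Theorem 3 is smooth: it uses DPs with analytic base densities, and links and index functions of degree at most two.

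The term $\eta^2$ shows that structure such as (2) is needed. An arbitrarily small reweighting of a DP can destroy consistency at any given $m$. The resulting error is nevertheless only proportional to the reweighting.

### 3.4 Common Dirichlet process

In the setting of Section 2.4, assume the following.

* **(B1)** $\mu$ has a density bounded above and away from zero. The errors satisfy the bound in (A2).
* **(B2)** The coordinates of $f_0$ are $\beta$-regular, and $1,f_{01},\dots,f_{0p}$ are linearly independent.
* **(B3)** For an integer $s\ge1$, $\phi_0$ has bounded continuous derivatives of orders $0,\dots,s$ on $\mathbb R^p$. No directional derivative of $\phi_0$ vanishes identically on the convex hull $\mathcal C$ of $f_0(\mathcal X)$.

Only the values of $\phi_0$ on $\mathcal C$ affect the data. The non-degeneracy conditions in (B2) and (B3) say that no index is redundant. Choose $M$ so that $(f_0,\phi_0)$ satisfies (5) strictly, and choose $\sigma^2>L^2+M^2$. Put

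$$\epsilon_n^2=n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2s}{2s+p}}.$$

**Theorem 4.** *Under (B1)–(B3) there is a finite $m_0$, not depending on $n$, such that for every fixed $m\ge m_0$,*

$$\mathbb E\int\ell(f,f_0)\,d\Pi_n(f,\psi)\le C\epsilon_n^2 .$$

*If $\phi_0$ is a polynomial of degree $k$ on $\mathcal C$, one can take $m_0=p+k$. If $p=1$ and $\phi_0$ is monotone on $\mathcal C$, one can take $m_0=2$. In the latter case, one measure does not in general identify $f_0$ up to location and scale.*

When $s/p\ge\beta/d$, the bound is of order $n^{-2\beta/(2\beta+d)}$. This is the rate that [21] obtains for the identity link with more than $n^2$ measures per subject.

Theorem 4 concerns the indices. The next result recovers the functional $F_0(Z)=\phi_0(Zf_0)$ itself, with $\alpha$ and $\mu$ unknown.

**Theorem 5.** *Assume (B1)–(B3) with $p=1$, and fix $m\ge m_0$. Let $\kappa=2\alpha+2m+d/\min(\beta,1)$ and suppose $s>\kappa$. There is an estimator $\widehat F$ such that, for a new $Z\sim\mathrm{DP}(\alpha\mu)$,*

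$$\mathbb E\{\widehat F(Z)-F_0(Z)\}^2\le C\epsilon_n^{2(1-\kappa/s)} .$$

For an infinitely differentiable link, $s$ can be taken arbitrarily large. If the link is also monotone, like the exponential link in the experiments of [21], two measures give the rate $n^{-\gamma}$ for any $\gamma<2\beta/(2\beta+d)$. We do not claim that $\kappa$ is optimal.

### 3.5 Related theoretical work

Póczos et al. [17], Szabó et al. [20] and Bachoc et al. [2] treat more general functionals and covariate laws than we do. Their bounds vanish only as $m\to\infty$. Law et al. [12] model the sampling uncertainty but give no rates. The closest recent Bayesian result is by Linero, Murray and Bose [14]. For linear functionals they obtain a prediction rate with an additional term $m^{-1/2}$. This is negligible once $m$ exceeds roughly $n^{2\beta/(2\beta+d)}$.

Corrections for finite $m$ have been developed for linear problems. Bibaut, Kallus and Lal [4] split groups to remove the bias in a linear integral equation. Yan and Yao [24] obtain minimax rates for functional linear regression with sparsely observed curves. Xie and Ogden [23] reduce attenuation in scalar-on-density regression by extrapolating in $m$. We know of no earlier optimal rate, or exact identification threshold, for distribution regression with an unknown link and fixed $m$.

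Several of our ideas have classical sources. Link-free estimation under conditions on the covariate law goes back to Stoker [19] and Li and Duan [13]. Carroll and Li [8] extended it to vector covariates measured with error. Removing subject effects by conditioning or differencing is familiar from panel data [5, 15]. Lemma 1 below is a form of the relations between associated Dirichlet averages in Carlson [7]. Our posterior bound uses a standard PAC-Bayes argument [3, 27]. The new steps are the equivalence in Theorem 1 and its consequences for identification and estimation.

## 4 Proof outline

**Five measures.** For $\phi(t)=t^N$, the determinant with rows $(1,f(\xi_j),v_j)$ can be written as an expectation over $N+1$ further draws. The integrand contains the determinant with columns given by ones, counts and predictive probabilities. It vanishes by (2). Up to the perturbation in (A3), the mean of $\widehat\Gamma_t(f,g,h)$ is then

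$$5\int b\,D(f,f_0)\,D(g,h)\,dP_3 .$$

This is zero at $f=f_0$. At $(g,h)=(f,f_0)$ it is a coercive quadratic form in the error of $f$. The unknown weight $b$ only has to be positive, so it is never estimated.

**Four measures.** Within each tie pattern of four measures, the effect of adding a quadratic to $f_0$ can be reproduced by quadratic links. Their coefficients are polynomials in the observed values. Integration by parts converts these coefficients into bounded functions of $\theta$.

**Posterior risk.** Take $m+1$ measures and omit one at a time. The resulting values of $r_{f,\psi}$ are affine in $f$ at the omitted point. Those of $r_0$ are affine in $f_0$. A small prediction error therefore forces the spans of $(1,f)$ and $(1,f_0)$ to be close, provided the true slopes span all directions. A martingale argument shows that they do for some finite $m$.

## 5 Discussion

For processes of Pólya type, an unknown link can be removed exactly with a fixed number of measures. Further measures improve constants but not the rate for $f_0$.

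The constants can be large. Under a DP, the pattern used in Section 2.3 has probability $1/6$ when $\alpha=2$, but about $0.016$ when $\alpha=25$. Model (3) uses every subject, with or without ties. Both procedures take the smoothness as given, and we make no claim about the coverage of credible sets. Our non-identification examples use binary outcomes. A fully specified error law could carry additional information.

The optimal rate for the link at fixed $m$, and the least $m_0$ when $p\ge2$, remain open.

# Supplementary Materials

## S1 Examples and the role of ties

Write $(a)_k=a(a+1)\cdots(a+k-1)$.

**Gibbs-type processes.** Under such a process, a given partition of $N$ draws into tied blocks of sizes $n_1,\dots,n_k$ has probability $V_{N,k}\prod_j(1-\varrho)_{n_j-1}$, where $\varrho<1$. The block values are i.i.d. from a density $h$. The DP has $\varrho=0$ and $V_{N,k}=\alpha^k/(\alpha)_N$.

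The next draw joins block $j$ with probability $(n_j-\varrho)V_{N+1,k}/V_{N,k}$, so (2) holds. Now let $V$, $\varrho$ and $h$ depend on $\theta$. Expanding $w_3(w_1-w_2)^2$ gives the block sizes $(3,1,2)$, $(1,3,2)$ and $(2,2,2)$. Therefore

$$P_3(d\xi)=\mathbb E\Big[V_{3,3}\prod_jh(\xi_j)\Big]d\xi,\qquad\omega(\xi)P_3(d\xi)=\mathbb E\Big[2(1-\varrho)^2V_{6,3}\prod_jh(\xi_j)\Big]d\xi .$$

So (A3) holds for some $L$ if the base densities lie between two positive constants and $Z$ has at least three atoms with positive probability.

**Mixtures.** Condition (2) says that the vector of predictive probabilities lies in a linear space determined by the sample. Averaging over a latent variable, given the sample, preserves this.

**Strong separability forces ties.** The condition of [21] is $\int f^2d\mu\le C\,\mathbb E(Zf)^2$ for regular $f$, where $\mu=\mathbb EZ$. It extends to $L_2(\mu)$ by density. Apply it to independent random signs on the cells $Q$ of a dyadic partition, and average over the signs. This gives $1\le C\,\mathbb E\sum_QZ(Q)^2$. Refining the partition yields $\mathbb P(x_1=x_2)\ge1/C$.

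## S2 Proofs

### S2.1 Proof of Theorem 1

We work on the event that $\xi_1,\xi_2,\xi_3$ are distinct, and write $u_j=f(\xi_j)$. Given $\xi$ and any further draws, the conditional mean of $w_j$ is the predictive probability of repeating $\xi_j$. Sums marked "cyc" run over the three cyclic shifts of $(1,2,3)$.

**Step 1: collinearity.** Let $\phi(t)=t^N$. Take further draws $z=(z_0,\dots,z_N)$, and let $l_j$ count those equal to $\xi_j$. Then

$$\mathbb E\Big[l_j\prod_{i=0}^Nf(z_i)\ \Big|\ Z,\xi\Big]=(N+1)\,w_ju_j(Zf)^N .$$

With $\pi_j=\mathbb E[w_j\mid\xi,z]$, it follows that

$$(N+1)\sum_{\rm cyc}(u_2-u_3)v_1=\mathbb E\Big[\prod_{i=0}^Nf(z_i)\sum_{\rm cyc}(l_2\pi_3-l_3\pi_2)\ \Big|\ \xi\Big]. \tag{S1}$$

The last sum is the determinant with rows $(1,l_j,\pi_j)$. Under (2), $\pi_j$ is affine in the count $l_j+1$, so this determinant is zero. Hence $\sum_{\rm cyc}(u_2-u_3)v_1=0$ for polynomial $\phi$. A finite signed measure on a compact interval is determined by its moments, so the same holds for bounded measurable $\phi$. The three points $(u_j,v_j)$ are therefore collinear.

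**Step 2: exchanging two weights.** Let $Z'$ be the restriction of $Z$ to $\mathcal X\setminus\{\xi_1,\xi_2\}$. For $k,r\ge0$ and bounded $g_1,\dots,g_r$, we claim that

$$\mathbb E\Big[(w_1-w_2)(w_1w_2)^k\prod_{i\le r}Z'g_i\ \Big|\ \xi\Big]=0 .$$

Indeed, the factor multiplying $w_1-w_2$ is the conditional mean, given $(Z,\xi)$, of a function of $2k+r$ further draws. That function vanishes unless $\xi_1$ and $\xi_2$ each occur exactly $k$ more times. On this event their predictive probabilities agree by (2), which proves the claim.

The monotone class theorem now gives $\mathbb E[w_1-w_2\mid\xi,Z',w_1w_2]=0$. The conditioning variables determine $w_1+w_2=1-Z'(\mathcal X)$, and hence the unordered pair $\{w_1,w_2\}$. So its two orders are equally likely. In other words, given $\xi$, the law of $Z$ is unchanged when $w_1$ and $w_2$ are exchanged. The same holds for the other pairs, so $\omega$ does not depend on the labeling.

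**Step 3: the slope.** Let $T=Zf$, and let $T^*$ be its value after the exchange. Then $T-T^*=(w_2-w_1)(u_2-u_1)$, and

$$v_1-v_2=\tfrac12\,\mathbb E\big[w_3(w_2-w_1)\{\phi(T)-\phi(T^*)\}\mid\xi\big].$$

Thus $u_1=u_2$ implies $v_1=v_2$, and likewise for the other pairs. With Step 1, this proves (a). If $u_1\ne u_2$ and $\phi(t)-ct$ is non-decreasing, the display gives $b=(v_1-v_2)/(u_2-u_1)\ge c\,\omega/2$. The other pairs are treated in the same way. If all $u_j$ agree, $b$ can be chosen freely. This proves (b).

**Step 4: converse.** Identity (S1) holds for every random $Z$, and under (6) its left side vanishes. The determinant on the right is symmetric in $z$ and does not involve $f$. By polarization, it is orthogonal to every bounded product $\chi(\xi)\prod_if_i(z_i)$, so it is zero almost surely.

By exchangeability, any three distinct values in a sample of size at least four have collinear pairs (count, predictive probability). If two counts differ, all pairs lie on the non-vertical line through these two. A smaller sample with unequal counts has only two values, and then (2) is automatic. ∎

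### S2.2 Upper bound in Theorem 2

We use Andréief's identity: for $g_i,h_i\in L_2(\mathcal X)$,

$$\int_{\mathcal X^k}\det[g_i(\xi_j)]\det[h_i(\xi_j)]\,d\xi=k!\,\det[\langle g_i,h_j\rangle]. \tag{S2}$$

Since $\ell\le1$, we may assume that $n$ is large and $\eta$ is small.

**Step 1: the population form.** Let $\Gamma=\mathbb E\widehat\Gamma_t$, and let $\Gamma^*$ be the same expectation under the reference law. Apply Theorem 1 given $\theta$, then average over $\theta$ given $\xi$. This yields (6) for $f_0$ and the random link, with $b\ge\omega/(2L)$.

There are 15 partitions of five draws into two pairs and a singleton. Both $P_3$ and $D(g,h)$ are invariant under cyclic shifts. Therefore

$$\Gamma^*(f,g,h)=15\int v_1\{f(\xi_2)-f(\xi_3)\}D(g,h)\,dP_3=5\int b\,D(f,f_0)D(g,h)\,dP_3 .$$

By (A3) and (S2), for mean-zero $f$,

$$\Gamma^*(f_0,\cdot,\cdot)=0,\qquad\Gamma^*(f,f,f_0)\ge c\,(\|f\|^2-\langle f,f_0\rangle^2). \tag{S3}$$

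The signed measure $\mathbb E[Iy;\,\zeta\in d\xi]$ has a Lebesgue density bounded by $C$. This density differs from its reference version by at most $C\eta$. By (S2), for any mean-zero orthonormal system $(e_k)$, the functions $D(e_k,e_l)/\sqrt6$, $k<l$, are orthonormal. Bessel's inequality gives

$$\|\Gamma^*(f,\cdot,\cdot)\|_F\le C\|f\|,\qquad\|(\Gamma-\Gamma^*)(f,\cdot,\cdot)\|_F\le C\eta\|f\|. \tag{S4}$$

Here $\|\cdot\|_F$ is the Hilbert–Schmidt norm on mean-zero functions, which dominates the operator norm. Similarly, for every function $H$ on $\mathcal X^3$,

$$\mathbb E[Iy^2H(\zeta)^2]\le C\int H^2d\xi. \tag{S5}$$

**Step 2: sampling errors.** Piecewise polynomials satisfy $\sum_{k\le K}e_k^2\le CK$ and $\sum_{k\le K_0}e_k^2\le CK_0$ pointwise. Let $\bar f$ and $\bar f_0$ be the projections of $f_0$ on $V$ and $V_0$, scaled to unit norm. Local polynomial approximation gives

$$\|\bar f\|_\infty\le C,\qquad\|\bar f-f_0\|\le CK^{-\beta/d},\qquad\|\bar f_0-f_0\|\le CK_0^{-\beta/d}.$$

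Put $\Delta_t=\widehat\Gamma_t-\Gamma$. The pilot $\hat g$ is independent of $\Delta_2$. By (S2) and (S5),

$$S^2:=\sum_{k\le K}\Delta_2(\bar f,e_k,\hat g)^2\quad\text{satisfies}\quad\mathbb ES^2\le CK/n. \tag{S6}$$

Fix $\delta>0$. We claim that, with probability at least $1-C_\delta/n$,

$$\sum_{j,k,l\le K_0}\Delta_1(e_j,e_k,e_l)^2\le\delta^2,\qquad\big\|[\Delta_2(e_k,e_l,\hat g)]_{k,l\le K}\big\|_{\rm op}\le\delta. \tag{S7}$$

By the sub-Gaussian tails, we may replace $y$ by $y\mathbf 1\{|y|\le\log n\}$. The probability that this alters the data, and its effect on the means, are smaller than any power of $n$. The first bound then follows from Hoeffding's inequality, since there are $K_0^3$ averages of variables bounded by $CK_0^{3/2}\log n$.

For the second, condition on $\hat g$. Each summand is a rank-one matrix $X=Iy\,q_1q_2^\top$, with $|q_1|^2\le CK$ and $|q_2|^2\le CKK_0$. So $\|X\|_{\rm op}\le CKK_0^{1/2}\log n$. By (S5), both $\mathbb EXX^\top$ and $\mathbb EX^\top X$ have norm at most $CKK_0$.

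We apply the matrix Bernstein inequality [22, Theorem 1.6]. For independent centered $K\times K$ matrices $X_i$ of norm at most $\rho$, it states that

$$\mathbb P\Big(\big\|\textstyle\sum X_i\big\|_{\rm op}\ge t\Big)\le2K\exp\Big(-\frac{t^2/2}{v+\rho t/3}\Big),$$

where $v$ bounds the norms of $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$. The failure probability is thus at most $2K\exp\{-c_\delta n/(KK_0\log n)\}$. This proves (S7).

**Step 3: the pilot.** Let $N(f)^2=\sum_{k,l\le K_0}\Gamma^*(f,e_k,e_l)^2$. On the event (S7), the definition of $\hat g$ and (S3)–(S4) give

$$N(\hat g)\le N(\bar f_0)+C(\eta+\delta)\le C(K_0^{-\beta/d}+\eta+\delta).$$

By Cauchy–Schwarz and (S3)–(S4),

$$N(\hat g)\ge\Gamma^*(\hat g,\hat g,\bar f_0)\ge c\,\ell(\hat g,f_0)-CK_0^{-\beta/d}.$$

The equations for $\hat f$ do not depend on the sign of $\hat g$. We may therefore assume $\|\hat g-f_0\|^2\le C(K_0^{-\beta/d}+\eta+\delta)$.

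**Step 4: the estimate.** Write $\hat f=t\bar f+u$, with $|t|\le1$ and $u\in V$ orthogonal to $\bar f$. Then $u$ is also orthogonal to $f_0$. Using $\Gamma^*(f_0,\cdot,\cdot)=0$, the equation $\widehat\Gamma_2(\hat f,u,\hat g)=0$ becomes

$$\begin{aligned}-\Gamma^*(u,u,f_0)={}&\Gamma^*(u,u,\hat g-f_0)+\Delta_2(u,u,\hat g)\\&+t\,\Gamma^*(\bar f-f_0,u,\hat g)+(\Gamma-\Gamma^*)(\hat f,u,\hat g)+t\,\Delta_2(\bar f,u,\hat g).\end{aligned}$$

On the event (S7), this yields

$$c\|u\|^2\le(C\|\hat g-f_0\|+\delta)\|u\|^2+C(K^{-\beta/d}+\eta+S)\|u\| .$$

For a small fixed $\delta$, Step 3 lets us absorb the first term on the right. Finally, $\ell(\hat f,f_0)\le\|u\|^2+\|\bar f-f_0\|^2$. By (S6),

$$\mathbb E\,\ell(\hat f,f_0)\le C(K^{-2\beta/d}+\eta^2+K/n).$$

The choice of $K$ gives the upper bound. ∎

### S2.3 Lower bounds in Theorem 2

For standardized functions, $\sqrt\ell$ is the sine of the angle between two lines. It therefore satisfies the triangle inequality.

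**The first term.** Take a DP with Lebesgue base measure, the identity link and standard normal errors, and reveal the $Z_i$. By Jensen's inequality, the Kullback–Leibler divergence between the models $f$ and $f'$ is at most $n\|f-f'\|^2/2$.

Fix a smooth standardized $f_*$ that vanishes on $[0,1/2]^d$. In that cube, place a number of order $h^{-d}$ of disjoint translates $b_k$ of a smooth mean-zero bump of width $h$ and height $ch^\beta$. The functions $f_*+\sum_k\pm b_k$ all have the same norm, and satisfy (A1) once normalized. On this family, $\ell$ is comparable to squared distance.

For $h\asymp n^{-1/(2\beta+d)}$, changing one sign gives bounded divergence. Assouad's lemma gives risk at least $ch^{2\beta}$.

**The second term.** Let the reference law be the DP whose base measure is twice Lebesgue measure. Write $x^{(1)}$ for the first coordinate of $x$. For small $\delta>0$, put

$$g_0(x)=x^{(1)}-\tfrac12,\qquad g_1=g_0+\delta g_0^2,\qquad\phi(t)=\tfrac12+\tfrac18(2t+t\sin\log|t|),$$

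with $\phi(0)=1/2$. On $[-1,1]$, $\phi$ takes values in $(0,1)$, and its slope lies between $(2-\sqrt2)/8$ and $1/2$. Let $T_j=Zg_j$.

Let $\mathcal Q$ be the space of variables $\int\chi\,dZ^{\otimes m}$ with $\chi$ bounded and measurable. We claim that for $P,Q\in\mathcal Q$,

$$\mathbb E\big|Q\{\phi(T_1)-\phi(T_0)\}\big|\le C_m\delta\ \mathbb E\big|P+Q\phi(T_0)\big|. \tag{S8}$$

Condition on the normalized restrictions of $Z$ to $\{g_0<0\}$ and $\{g_0>0\}$. The mass of the second set is uniform on $[0,1]$ and independent of these restrictions. So $T_0$ is conditionally uniform on an interval $[-a,b]$ with $a,b>0$. The variables $P$ and $Q$ are polynomials in $T_0$ of degree at most $m$. Also $|T_1-T_0|\le\delta\max(a,b)$. By symmetry, assume $b\ge a$.

The function $t\sin(\log t+\vartheta)$ is analytic on $(0,\infty)$ and has infinitely many zeros. Hence it is not rational on any interval. By compactness in $\vartheta$ and in the normalized coefficients,

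$$\int_{1/2}^1\big|P_1(t)+Q_1(t)\,t\sin(\log t+\vartheta)\big|\,dt\ge c_m\int_{-1}^1|Q_1|$$

for all $\vartheta$ and all polynomials $P_1,Q_1$ of degree at most $m+1$. Rescaling by $b$ gives

$$\int_{-a}^b|P+Q\phi|\ge c_m\,b\int_{-a}^b|Q| .$$

This proves (S8) conditionally, and hence unconditionally.

By (S8), the map $P+Q\phi(T_0)\mapsto\mathbb E[Q\{\phi(T_1)-\phi(T_0)\}]$ is a well-defined linear functional on a subspace of $L_1$, with norm at most $C_m\delta$. The Hahn–Banach theorem represents it by a function $\rho(Z)$ with $|\rho|\le C_m\delta$. Thus

$$\mathbb E\big[(1+\rho)\{P+Q\phi(T_0)\}\big]=\mathbb E\big[P+Q\phi(T_1)\big]\qquad(P,Q\in\mathcal Q).$$

Taking $P=1$ and $Q=0$ shows that $\mathbb E\rho=0$.

Choose $\delta=\eta/C_m$, and let $y$ be binary. The display says that two models give the same law of $(y,x_1,\dots,x_m)$. One has mean $\phi(T_0)$ and the DP reweighted by $1+\rho$. The other has mean $\phi(T_1)$ and the original DP. After standardization both belong to $\mathcal P(\eta)$, and the angle between their index functions is at least $c\delta$. So $R(n,m,\eta)\ge c_m\eta^2$. ∎

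### S2.4 Proof of Theorem 3

We take $d=1$. For larger $d$, make the other coordinates uniform under the base measure and ignore them.

**The process.** Let $\theta=(\alpha,\lambda)$, with $\alpha$ uniform on $\{1,2,3,4\}$. Let $\lambda\in\mathbb R^2$ be independent of $\alpha$, with density $\pi(\lambda)\propto\exp(-10\sqrt{1+|\lambda|^2})$. Given $\theta$, let $Z\sim\mathrm{DP}(\alpha h_\lambda)$, where

$$h_\lambda(x)=\exp\{\lambda_1x+\lambda_2x^2-\Lambda(\lambda)\}$$

is a probability density on $[0,1]$. Since $e^{-2|\lambda|}\le h_\lambda\le e^{2|\lambda|}$, Section S1 gives (A3) with $\eta=0$.

Put $T=\int x\,dZ$ and $U=\int x^2dZ$, and let $\mathbf x=(x_1,\dots,x_4)$. We shall construct quadratic polynomials $q_\theta$, with uniformly bounded coefficients, such that

$$\mathbb E[q_\theta(T)\mid\mathbf x]=\mathbb E[U\mid\mathbf x]. \tag{S9}$$

This suffices. Consider binary outcomes with means

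$$\tfrac14\{1+T+\delta q_\theta(T)\}\qquad\text{and}\qquad\tfrac14\{1+T+\delta U\}.$$

By (S9), they give the same law of $(y,\mathbf x)$. Their index functions are $x$ and $x+\delta x^2$. For a small fixed $\delta$, both models lie in $\mathcal P(0)$ after standardization.

**Step 1: posterior moments.** Let $S_r=\sum_{j\le4}x_j^r$, $H=S_1^2+S_2$ and $a_r=\alpha\int x^rh_\lambda$. Conjugacy gives

$$\mathbb E[T\mid\theta,\mathbf x]=\frac{a_1+S_1}{\alpha+4},\qquad\mathbb E[U\mid\theta,\mathbf x]=\frac{a_2+S_2}{\alpha+4},\qquad\mathbb E[T^2\mid\theta,\mathbf x]=\frac{(a_1+S_1)^2+a_2+S_2}{(\alpha+4)(\alpha+5)}.$$

So for any bounded functions $c_0,c_1,c_2$ of $\theta$, there is a quadratic $q_\theta$ with bounded coefficients and

$$\mathbb E[q_\theta(T)\mid\theta,\mathbf x]=\frac{a_2}{\alpha+4}+c_0+c_1S_1+c_2H .$$

It remains to arrange that

$$\mathbb E[c_0+c_1S_1+c_2H\mid\mathbf x]=\mathbb E[(\alpha+4)^{-1}\mid\mathbf x]\,S_2. \tag{S10}$$

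**Step 2: algebra of four points.** Suppose $\mathbf x$ has $k$ distinct values, with sum $s_1$ and sum of squares $s_2$. Then

$$S_2=\begin{cases}4s_2,&k=1,\\ s_1S_1-2(s_1^2-s_2),&k=2,\\ \tfrac12(s_1^2+s_2)-s_1S_1+\tfrac12H,&k=3,\\ s_2,&k=4.\end{cases}$$

For $k=2$, this holds because each $x_j$ solves $x^2=s_1x-(s_1^2-s_2)/2$. For $k=3$, the repeated value is $S_1-s_1$, so $S_2=s_2+(S_1-s_1)^2$. In every case, $S_2=R_{k0}+R_{k1}S_1+R_{k2}H$ for polynomials $R_{kj}$ in $(s_1,s_2)$.

**Step 3: integration by parts.** The posterior density of $\theta$ given $\mathbf x$ is proportional to

$$\frac{\alpha^k}{(\alpha)_4}\ \pi_k(\lambda)\,e^{\lambda_1s_1+\lambda_2s_2},\qquad\pi_k=\pi e^{-k\Lambda}.$$

So $\alpha$ and $\lambda$ are independent given $\mathbf x$.

Let $G_{kj}=\{R_{kj}(-\nabla)\pi_k\}/\pi_k$. Each derivative of $\log\pi$ or $\Lambda$ of positive order is bounded, the latter being a cumulant of bounded variables. Hence $G_{kj}$ is bounded. The posterior density decays exponentially, so integration by parts gives

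$$\mathbb E[G_{kj}(\lambda)\mid\mathbf x]=R_{kj}(s_1,s_2)$$

whenever $\mathbf x$ has $k$ distinct values.

The Vandermonde matrix $(\alpha^k)_{\alpha,k\le4}$ is invertible. So there are functions $\chi_k$ with

$$\mathbb E[\chi_k(\alpha)\mid\mathbf x]=\mathbf 1\{\mathbf x\text{ has }k\text{ distinct values}\}\ \mathbb E[(\alpha+4)^{-1}\mid\mathbf x].$$

The bounded functions $c_j=\sum_k\chi_k(\alpha)G_{kj}(\lambda)$ satisfy (S10). ∎

### S2.5 Proof of Theorem 4

Write $\mathbb E_A$ for expectation under $\mathrm{DP}(A)$.

**Lemma 1.** *For bounded $f:\mathcal X\to\mathbb R^p$, continuously differentiable $\phi$ and $x\in\mathcal X$,*

$$\mathbb E_A\,\phi(Zf)=\mathbb E_{A+\delta_x}\Big[\phi(Zf)+\frac{\langle\nabla\phi(Zf),\,Zf-f(x)\rangle}{|A|}\Big].$$

*Proof.* Let $Z\sim\mathrm{DP}(A)$ and $B\sim\mathrm{Beta}(1,|A|)$ be independent. Then $B\delta_x+(1-B)Z\sim\mathrm{DP}(A+\delta_x)$. Put $T_b=bf(x)+(1-b)Zf$. We have

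$$-\frac d{db}\big\{(1-b)^{|A|}\phi(T_b)\big\}=|A|(1-b)^{|A|-1}\Big\{\phi(T_b)+\frac{\langle\nabla\phi(T_b),T_b-f(x)\rangle}{|A|}\Big\}.$$

Integrate over $b\in[0,1]$ and take expectations. ∎

Let $\delta^2(f,\psi)=\mathbb E(r_{f,\psi}-r_0)^2$, with the expectation taken over a new subject's measures.

**Step 1: prediction risk.** Put $\Delta=r_{f,\psi}-r_0$ and $e=y-r_0$. Given the measures, $e$ is centered. By Hoeffding's lemma it is sub-Gaussian with variance factor $L^2+M^2<\sigma^2$.

The negative log-likelihood ratio of one subject under (3) is $\mathcal L=(\Delta^2-2e\Delta)/(2\sigma^2)$. Since $|\Delta|\le2M$,

$$\mathbb E\mathcal L=\frac{\delta^2}{2\sigma^2},\qquad\mathbb Ee^{-\mathcal L}\le\mathbb Ee^{-c'\Delta^2}\le e^{-c\delta^2}.$$

Let $\Pi$ be the prior and $G=\int e^{-\sum_i\mathcal L_i}d\Pi$. Fubini's theorem gives $\mathbb E[G\int e^{cn\delta^2}d\Pi_n]\le1$. By Jensen's inequality, for any set $\mathcal U$ of positive prior mass,

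$$cn\,\mathbb E\int\delta^2d\Pi_n\le-\mathbb E\log G\le-\log\Pi(\mathcal U)+\frac n{2\sigma^2}\sup_{\mathcal U}\delta^2 .$$

Take $\mathcal U$ to be the sup-norm ball of radius $\epsilon_n$ around $(f_0,\psi_0)$. By (4), $\psi_0$ inherits the bounds on $\phi_0$ and its derivatives. So $\psi_0$ is Lipschitz and $s$-regular. Consequently $\delta\le C\epsilon_n$ on $\mathcal U$, and $\mathcal U$ lies within (5) for large $n$.

A Matérn process of order $\gamma$ on a $k$-dimensional cube gives mass at least $\exp(-C\epsilon^{-k/\gamma})$ to the sup-norm $\epsilon$-ball around a given $\gamma$-regular function [6, Lemmas 3 and 4]. Thus

$$-\log\Pi(\mathcal U)\le C(\epsilon_n^{-d/\beta}+\epsilon_n^{-p/s})\le Cn\epsilon_n^2,$$

and

$$\mathbb E\int\delta^2\,d\Pi_n\le C\epsilon_n^2. \tag{S11}$$

**Step 2: choice of $m_0$.** Let $m\ge p+1$. Take draws $\mathbf x=(x_1,\dots,x_{m+1})$ from $Z$, and now let $\xi$ denote the first $p+2$ of them. For unit vectors $e\in\mathbb R^p$, define

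$$\gamma_m(\mathbf x)=\mathbb E[\nabla\phi_0(Zf_0)\mid\mathbf x],\qquad h_m(\xi,e)=\mathbb E[\langle e,\gamma_m\rangle^2\mid\xi],$$

using the conjugate versions of the conditional laws.

The function $\gamma_m$ is continuous. Given $\xi$, each later draw copies an earlier one or is drawn from $\mu$, with probabilities that do not depend on $\xi$. Hence $h_m$ is continuous too.

For each $\xi$, the sequence $\gamma_m$ is a bounded martingale, and the infinite sample determines $Zf_0$. Therefore

$$h_m(\xi,e)\ \uparrow\ \mathbb E[\langle e,\nabla\phi_0(Zf_0)\rangle^2\mid\xi].$$

A DP whose base measure has full support itself has full weak support. So $Zf_0$ has conditional support $\mathcal C$, and the limit is positive by (B3). The increasing open sets $\{h_m>0\}$ thus cover the compact set of pairs $(\xi,e)$. For some finite $m_0$, it follows that

$$\inf_{\xi,e}h_m(\xi,e)>0\qquad\text{for all }m\ge m_0. \tag{S12}$$

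If $p=1$ and $\phi_0$ is monotone, $\gamma_2(\xi)$ never vanishes, so $m_0=2$ works.

If $\phi_0$ is a polynomial of degree $k$, then $Y=\langle e,\nabla\phi_0(Zf_0)\rangle$ has a conditionally unbiased estimate $\widehat Y$ based on $k-1$ draws after $\xi$. For $m=p+k$,

$$\mathbb E[\widehat Y\langle e,\gamma_m\rangle\mid\xi]=\mathbb E[Y^2\mid\xi]>0 .$$

So $h_m>0$ everywhere, and $m_0=p+k$ works.

**Step 3: from prediction to estimation.** Let $(f,\psi)$ satisfy (5), with $\psi$ continuous. Write $\mathbf x_{-j}$ for $\mathbf x$ without $x_j$. For $v\in\mathbb R^{p+2}$, let $D_f(v)$ be the determinant with rows $(1,f(x_j)^\top,v_j)$, $j\le p+2$.

Apply Lemma 1 with $A=\sum_{l\ne j}\delta_{x_l}$ and $x=x_j$. The measure $A+\delta_{x_j}$ does not depend on $j$. So, for smooth $\psi$, the value $r_{f,\psi}(\mathbf x_{-j})$ is an affine function of $f(x_j)$ with coefficients that do not depend on $j$. Hence

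$$D_f\big((r_{f,\psi}(\mathbf x_{-j}))_j\big)=0 .$$

Uniform approximation extends this to continuous $\psi$.

Apply Lemma 1 again, with $\alpha\mu$ added to $A$. It gives

$$r_0(\mathbf x_{-j})=a(\mathbf x)-\frac{\langle\gamma_m(\mathbf x),f_0(x_j)\rangle}{\alpha+m}$$

for some function $a$. Let $\mathbf d(\xi)\in\mathbb R^p$ have entries $D_f((f_{0l}(x_j))_j)$. Subtracting the two identities,

$$\langle\gamma_m(\mathbf x),\mathbf d(\xi)\rangle=(\alpha+m)\,D_f\big((\Delta(\mathbf x_{-j}))_j\big).$$

Since $f$ is bounded and the draws are exchangeable, the right side has second moment at most $C\delta^2$. By (S12), the left side has second moment at least $c\,\mathbb E|\mathbf d(\xi)|^2$. The law of $\xi$ dominates a positive multiple of Lebesgue measure. By (S2),

$$\int|\mathbf d(\xi)|^2d\xi=(p+2)!\,\det\operatorname{Cov}(f)\ \ell(f,f_0).$$

Using (5), we conclude that

$$\ell(f,f_0)\le C\,\delta^2(f,\psi). \tag{S13}$$

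Together with (S11), this proves the risk bound.

**Step 4: one measure.** Let $d=1$, and define $T$ and $U$ as in Section S2.4. The functions $\mathbb E[T\mid x_1]$ and $\mathbb E[T^2\mid x_1]$ are polynomials of exact degrees one and two. The function $\mathbb E[U\mid x_1]$ is quadratic. So a single quadratic $q$ satisfies $\mathbb E[q(T)\mid x_1]=\mathbb E[U\mid x_1]$. The two binary models displayed after (S9) then have common monotone links and give the same law of $(y,x_1)$. ∎

### S2.6 Proof of Theorem 5

Let $J=f_0(\mathcal X)$, a compact interval, and write $\|\cdot\|_J$ for the sup norm on $J$. Put $\mathcal K=\mathcal K_{f_0}$.

**Lemma 2.** *If $\|\phi\|_{C^s}\le C_0$ and $\|(\mathcal K\phi)\circ f_0\|\le\delta\le1$, then $\|\phi\|_J\le C\delta^{1-\kappa/s}$.*

*Proof.* After an affine change of variable, $J=[-1,1]$. The operator $\mathcal K$ is a contraction for $\|\cdot\|_J$ and preserves the degree of polynomials. The Cifarelli–Regazzini identity [9] states that, for small $z$,

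$$\mathbb E_A(1-zZf_0)^{-|A|}=\exp\Big\{-\int\log(1-zf_0)\,dA\Big\}.$$

Taking $A=\alpha\mu+m\delta_x$ with $f_0(x)=u$ gives

$$\mathcal K\big[(1-z\,\cdot)^{-\alpha-m}\big](u)=(1-zu)^{-m}\exp\Big\{-\alpha\int\log(1-zf_0)\,d\mu\Big\}.$$

Comparing powers of $z$, we find that $\frac{(m)_N}{N!}\mathcal K^{-1}[u^N](t)$ is the coefficient of $z^N$ in

$$(1-zt)^{-\alpha-m}\exp\Big\{\alpha\int\log(1-zf_0)\,d\mu\Big\}.$$

Let $P$ be a polynomial of degree at most $k$, and put $Q=\mathcal KP$. Define $Q^\sharp(w)=\mathbb E\,Q(B'w)$ with $B'\sim\mathrm{Beta}(1,m-1)$. The $N$th moment of $B'$ is $N!/(m)_N$. So Cauchy's formula gives, for $t\in J$,

$$P(t)=\frac1{2\pi i}\oint Q^\sharp(w)\,\frac{w^{m-1}}{(w-t)^m}\exp\Big\{\alpha\int\log\frac{w-f_0}{w-t}\,d\mu\Big\}dw$$

over a large circle. With the principal logarithm, the integrand is analytic outside $J$.

Move the contour to the ellipse with foci $\pm1$ whose semi-axes sum to $1+1/k$. Its distance from $J$ is at least $c/k^2$. On it, Bernstein's lemma gives $|Q^\sharp|\le(1+1/k)^k\|Q^\sharp\|_J\le3\|Q\|_J$. Therefore

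$$\|P\|_J\le Ck^{2\alpha+2m}\|Q\|_J .$$

By Markov's inequality $\|Q'\|_J\le k^2\|Q\|_J$, we have $|Q|\ge\|Q\|_J/2$ at the points of $J$ within $1/(2k^2)$ of a maximizer. By Hölder continuity of $f_0$, the preimage of these points has volume at least $ck^{-2d/\min(\beta,1)}$. Thus $\|P\|_J\le Ck^\kappa\|Q\circ f_0\|$.

By Jackson's theorem, we can choose $P$ with $\|\phi-P\|_J\le Ck^{-s}$. Then $\|\phi\|_J\le Ck^\kappa(\delta+k^{-s})$. Take $k=\lceil\delta^{-1/s}\rceil$. ∎

**The estimator.** Draw $(f,\psi)$ from the posterior based on half of the subjects. From the other half, estimate $q=1/(1+\alpha)$ by the frequency $\hat q$ of $x_{i1}=x_{i2}$, clipped to $[1/n,1-1/n]$. From the same half, estimate $\mu$ by the empirical law $\hat\mu$ of the $x_{i1}$. Let $\widehat{\mathcal K}_f$ be (4) with these estimates.

For a large constant $M'$, let $\hat\phi$ minimize $\|(\widehat{\mathcal K}_f\phi-\psi)\circ f\|$, to within $1/n$, over $\|\phi\|_{C^s(\mathbb R)}\le M'$. Set $\widehat F(Z)=\hat\phi(Zf)$.

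**Error in the operator.** Let $W_1$ be the Wasserstein distance. Let $W$ be this distance between the laws of $f(x)$ under $\mu$ and $\hat\mu$. These laws live on $[-M,M]$, so $\mathbb EW^2\le C/n$.

The Beta laws are stochastically ordered in $\alpha$. Their $W_1$ distances are therefore differences of means, which are at most $m|\hat q-q|$.

The variable $T=Zf$ has the law of $B_1f(x)+(1-B_1)T$, where $B_1\sim\mathrm{Beta}(1,\alpha)$, $x\sim\mu$ and $T$ are independent [16]. Couple this equation with its estimated version, whose solution we call $\widehat T$. Since $\mathbb EB_1=q$,

$$W_1(T,\widehat T)\le2M|\hat q-q|+qW+(1-q)W_1(T,\widehat T).$$

Hence $|\widehat{\mathcal K}_f\phi-\mathcal K_f\phi|\le\delta'$ on $[-M,M]$ for all admissible $\phi$, where $\delta'=C(|\hat q-q|+W)$.

Put $\bar\delta=\delta(f,\psi)+\delta'+1/n$. This variable is bounded, and $\mathbb E\bar\delta^2\le C\epsilon_n^2$ by (S11).

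**Conclusion.** All $m$ measures are tied with positive probability, and then their common value has law $\mu$. On that event $r_{f,\psi}=\psi\circ f$. So

$$\|\psi\circ f-\psi_0\circ f_0\|\le C\bar\delta .$$

By (S13) and (5), we can write $f_0=a+bf+u$ with $\|u\|\le C\bar\delta$ and $|b|\le C$. For any Lipschitz $\phi$, definition (4) gives

$$\big\|\{\mathcal K_f[\phi(a+b\,\cdot)]\}\circ f-(\mathcal K\phi)\circ f_0\big\|\le C\operatorname{Lip}(\phi)\,\|u\|. \tag{S14}$$

The function $\phi_0(a+b\,\cdot)$ is admissible for large $M'$. By (S14), its criterion value is at most $C\bar\delta$. The same therefore holds for $\hat\phi$.

Suppose $\bar\delta$ is below a small constant. Then $|b|\ge c$, because $f_0$ is not constant and $f$ is bounded. So $\tilde\phi(t)=\hat\phi((t-a)/b)$ is bounded in $C^s$. Applying (S14) to $\tilde\phi$ gives

$$\|\{\mathcal K(\tilde\phi-\phi_0)\}\circ f_0\|\le C\bar\delta .$$

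By Lemma 2, $\|\tilde\phi-\phi_0\|_J\le C\bar\delta^{1-\kappa/s}$. Also $|\widehat F(Z)-\tilde\phi(Zf_0)|\le C|Zu|$, and the mean of $(Zu)^2$ over $Z$ is at most $C\|u\|^2$. So the mean squared error over a new $Z$ is at most $C\bar\delta^{2(1-\kappa/s)}$.

If $\bar\delta$ is not small, the same bound holds because $\widehat F$ and $F_0$ are bounded. Taking expectations and applying Jensen's inequality completes the proof. ∎
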